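\documentclass[12pt,draftcls,onecolumn]{IEEEtran}

\usepackage{amsfonts, amsmath, amssymb}

\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{theorem}{Theorem}

\newcommand{\sellerset}{\mathcal{S}}
\newcommand{\buyerset}{\mathcal{B}}
\newcommand{\market}{\mathcal{M}}
\newcommand{\Tau}{\mathcal{T}}
\newcommand{\posi}[1]{\mathcal{P}(#1)}
\newcommand{\nega}{\mathcal{N}}

\begin{document}

\title{Group buying with bundle discounts:\\a short proof that efficient allocations\\can be stabilized}
\author{Claude}
\date{Autonomous unpublished manuscript}

\maketitle

\begin{abstract}
We consider the market of Coviello, Chen and Franceschetti, where a vendor whose demand is large enough lowers the price of her complete bundle, and a buyer who deviates pays undiscounted prices.
Their main theorem says that every welfare-maximizing allocation can be stabilized by \emph{rational} transfers, in which buyers subsidize only customers of their own vendor.
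We give a short, self-contained proof.
Each needed subsidy is charged to accounts kept at the recipient's vendors, so as to minimize the sum of the squared balances.
If some accounts were overdrawn, reassigning the buyers who depend only on those accounts would raise the welfare.
The argument uses no graphs, flows or duality, and the resulting transfers are also \emph{fair}.
\end{abstract}

\section{Introduction}
\label{sec:intro}
We consider a market where each buyer selects a vendor for each of several product types.
A vendor with enough demand gives a discount to the buyers who purchase everything from her.
Her other customers help to trigger the discount without receiving it, and in an efficient allocation some buyers may prefer to shop elsewhere.
They have to be paid to stay, and it is natural to ask that the money come from buyers whose discount they support.

Coviello, Chen and Franceschetti~\cite{ccf} proved that this is always possible, when a buyer who deviates loses access to all discounts.
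The difficulty is that one buyer may support several discounts.
Her subsidy must then be divided among several groups of payers, each of which has other buyers to subsidize.
We show that the division which leaves the groups with the most even balances always works.

\paragraph*{Summary of results}
Section~\ref{sec:model} recalls the model.
Section~\ref{sec:existence} proves the main theorem of~\cite{ccf} in full (Theorem~\ref{thm:existence} and Corollary~\ref{cor:existence}), for any numbers of buyers, vendors, product types and discount levels, and for real prices and valuations.
The proof consists of one exchange between two accounts, one comparison of welfare, and a formula for the transfers.
The only outside fact it uses is that a continuous function on a nonempty compact set has a minimum.

Sections~\ref{sec:discussion} and~\ref{app:gale} are not needed for the proof.
They show that the theorem contains the supply--demand theorem of transportation theory, which is why we do not rely on that result.

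\paragraph*{Related work}
The only earlier proof we know is the one in~\cite{ccf}, which builds on the single-product model of Lu and Boutilier~\cite{lb}.
It starts from arbitrary stabilizing transfers and records their violations of rationality in a directed graph.
An induction on cycle lengths reroutes the transfers to make the graph acyclic, and the buyers at its non-source nodes are then moved to their best alternatives.
Our welfare comparison is taken from this last step, and the pooling of surplus by vendor and its proportional sharing also come from~\cite{ccf}.
The initial transfers, the graph, the rerouting and the induction are all removed.

Another natural route is to verify a Hall-type condition and invoke Gale's supply--demand theorem~\cite{gale}, or the max-flow min-cut theorem on the network that~\cite{ccf} uses for computation.
Written out in the usual way, this needs the same welfare comparison, together with a maximum flow, augmenting paths and a cut defined by reachability.
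In our proof the critical set of vendors is read off from the signs of the balances, and the only adjustment involves a single buyer.

Balancing by least squares is a classical device.
It appears in Fujishige's theory of minimum-norm bases, whose negative coordinates identify a minimizer of a submodular function~\cite{fuj80,fuj05}.
It also appears in Hajek's load balancing by local adjustment~\cite{hajek} (see~\cite{da} for hypergraphs), and in the balanced flows of Devanur et al.~\cite{dpsv}.
Our contribution is to apply it to this theorem, where the overdrawn accounts directly identify a better allocation.
Stability with side payments has recently been studied in other models, namely combinatorial markets~\cite{gv} and voting~\cite{kavner}.

\section{The model}
\label{sec:model}
The model is that of~\cite{ccf}.
A market $\market$ has a finite set of buyers $\buyerset$, a finite set of vendors $\sellerset$, and $c\ge1$ product types in unlimited supply.
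An \emph{allocation} $\mu$ gives each buyer $b$ a choice $\mu(b)\in\sellerset^c$, listing one vendor per type.
Not buying an item is represented by a null vendor, who charges nothing and never offers a discount.
The \emph{demand vector} of vendor $s$ counts, for each type, the buyers who take that type from $s$.

\paragraph*{Market prices}
Vendor $s$ has a base price $p_s^k$ for type $k$, and the base price of a choice $\bar s=(s_1,\ldots,s_c)$ is $p^0(\bar s)=\sum_k p_{s_k}^k$.
She also posts an increasing sequence of threshold vectors, with decreasing discounted prices for her \emph{bundle} $(s,\ldots,s)$.
The price that applies is the one of the last threshold her demand vector meets in every coordinate.
Let $\Tau(\mu)$ be the set of vendors who meet some threshold under $\mu$.
The market price $p_b^\mu$ of buyer $b$ is the discounted price if $\mu(b)$ is the bundle of a vendor in $\Tau(\mu)$, and is $p^0(\mu(b))$ otherwise.
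In particular, nobody pays more than the base price, and the price of a bundle does not rise when its vendor's demand vector grows.

\paragraph*{Utility and social welfare}
Buyer $b$ has a valuation $v_b(\bar s)\ge 0$ for each choice, equal to zero for buying nothing.
Her utility is $u_b(\mu)=v_b(\mu(b))-p_b^\mu$.
An allocation is \emph{social welfare maximizing} (SWM) if it maximizes $SW(\mu)=\sum_b u_b(\mu)$.

\paragraph*{Stability}
A buyer who deviates may make any choice, including her current one, but pays its base price.
The utility of her \emph{best alternative}, and her \emph{surplus} under $\mu$, are therefore
$$
u_b^*=\max_{\bar s\in\sellerset^c}\left(v_b(\bar s)-p^0(\bar s)\right),
\qquad
\sigma_b=u_b(\mu)-u_b^*.
$$
A buyer with $\sigma_b>0$ must be paying less than $p^0(\mu(b))$, so she buys the bundle of a vendor in $\Tau(\mu)$.

\emph{Transfers} are amounts $t_{a\to b}\ge0$ paid by buyer $a$ to buyer $b$.\footnote{The signed transfers of~\cite{ccf} are the differences $t_{a\to b}-t_{b\to a}$.}
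They induce the prices $p_b=p_b^\mu+\Delta p_b$, where $\Delta p_b=\sum_a (t_{b\to a}-t_{a\to b})$.

\begin{definition}
Transfers, or prices $p_b=p_b^\mu+\Delta p_b$, are \emph{stabilizing} if no buyer gains by deviating, that is, if $\Delta p_b\le\sigma_b$ for every $b$.
\end{definition}

\paragraph*{Rationality and fairness}
Let $V_b$ be the nonempty set of vendors that appear in $\mu(b)$, counting the null vendor like any other.

\begin{definition}
Transfers are \emph{rational} if $t_{a\to b}>0$ implies that $\sigma_a>0>\sigma_b$ and that $a$ buys the bundle of a vendor $s\in\Tau(\mu)\cap V_b$.
Prices are \emph{rational} if $\Delta p_a>0$ implies that these conditions hold for some $b$.
\end{definition}

\begin{definition}
Rational transfers, or prices, are \emph{fair} if any two buyers with positive surplus and the same choice have the same ratio $\Delta p_a/\sigma_a$.
\end{definition}

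\section{Existence of rational and stabilizing prices}
\label{sec:existence}
The following statements are Theorem~1 and Corollary~1 of~\cite{ccf}, together with the fairness property that is obtained there by a separate algorithm.

\begin{theorem}
\label{thm:existence}
In every market $\market$, every SWM allocation $\mu$ admits transfers that are rational, fair and stabilizing.
\end{theorem}

The prices induced by these transfers inherit the three properties, and $\sum_b\Delta p_b=0$.

\begin{corollary}
\label{cor:existence}
In every market $\market$, every SWM allocation $\mu$ admits rational, fair and stabilizing prices with the same total as the market prices.
\end{corollary}

\paragraph*{Accounts}
Let
$$
\nega=\{b:\sigma_b<0\},\qquad
\posi{s}=\{a:\sigma_a>0,\ V_a=\{s\}\},\qquad
P(s)=\sum_{a\in\posi{s}}\sigma_a .
$$
Every buyer with positive surplus lies in exactly one $\posi{s}$, and then $s\in\Tau(\mu)$.
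Think of $P(s)$ as the deposit in an account kept at vendor $s$.
A \emph{split} charges the subsidy of each $b\in\nega$ to the accounts of her own vendors.
It consists of numbers $x_{sb}\ge0$, for $s\in\sellerset$ and $b\in\nega$, such that
$$
\sum_{s}x_{sb}=-\sigma_b,\qquad x_{sb}=0\ \text{ if } s\notin V_b .
$$
It leaves account $s$ with the \emph{balance} $r_s=P(s)-\sum_{b\in\nega}x_{sb}$, which may be negative.

\paragraph*{Proof of Theorem~\ref{thm:existence}}
The splits form a nonempty compact set, so we can choose one that minimizes $\sum_s r_s^2$.
Let
$$
A=\{s\in\sellerset:r_s<0\},\qquad Z=\{b\in\buyerset:V_b\subseteq A\}.
$$

\emph{Only buyers in $Z$ charge the accounts in $A$.}
Otherwise there are $b\in\nega$, $s\in A$ and $s'\in V_b\setminus A$ with $x_{sb}>0$.
Moving an amount $\varepsilon$ from $x_{sb}$ to $x_{s'b}$ changes the sum of squares by $2\varepsilon(r_s-r_{s'}+\varepsilon)$.
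Since $r_s<0\le r_{s'}$, this is negative for small $\varepsilon>0$, contradicting minimality.

The accounts in $A$ thus hold exactly the positive surpluses of the buyers in $Z$, and are charged exactly the subsidies of the buyers in $Z$. Hence
\begin{equation}
\label{eq:balance}
\sum_{b\in Z}\sigma_b=\sum_{s\in A}r_s .
\end{equation}

\emph{The set $A$ is empty.}
Let $\mu'$ be obtained from $\mu$ by moving every $b\in Z$ to her best alternative, where her utility is at least $u_b^*=u_b(\mu)-\sigma_b$.
No buyer outside $Z$ is hurt.
Indeed, if she had no discount, her price cannot rise.
If she had one, she buys the bundle of a vendor $s\notin A$; no member of $Z$ was buying from $s$, so no coordinate of the demand of $s$ falls.
As $\mu$ is SWM,~\eqref{eq:balance} gives
$$
0\ \ge\ SW(\mu')-SW(\mu)\ \ge\ -\sum_{b\in Z}\sigma_b\ =\ \sum_{s\in A}(-r_s).
$$
Every term of the last sum is positive, so $A=\emptyset$.

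\emph{The transfers.}
We now have $\sum_b x_{sb}\le P(s)$ for all $s$; in particular, $\posi{s}\neq\emptyset$ whenever some $x_{sb}>0$.
Let
$$
t_{a\to b}=\frac{\sigma_a}{P(s)}\,x_{sb}\qquad\text{for } s\in\sellerset,\ a\in\posi{s},\ b\in\nega,
$$
and let all other transfers be zero.
Each $b\in\nega$ receives $\sum_s x_{sb}=-\sigma_b$.
Each $a\in\posi{s}$ pays the fraction $\sum_b x_{sb}/P(s)\le1$ of her surplus, and this fraction depends only on $s$.
Buyers with zero surplus neither pay nor receive.
So the transfers are stabilizing and fair.
They are rational because $x_{sb}>0$ requires $s\in V_b$.
\hfill$\blacksquare$

\section{Discussion}
\label{sec:discussion}
The proof does not use the form of the thresholds.
It applies whenever the price of each bundle is at most its base price and is nonincreasing in its vendor's demand vector.
It does use that a buyer with a discount deals with one vendor only.
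It therefore does not settle the question, raised in~\cite{ccf}, of discounts on partial bundles.

The supply--demand theorem~\cite{gale} can be stated as follows.
Let $I$ and $J$ be nonempty finite sets, with supplies $q_s>0$ for $s\in I$, and with demands $d_j>0$ and nonempty sets $W_j\subseteq I$ for $j\in J$.
Suppose that
\begin{equation}
\label{eq:hall}
\sum_{j:W_j\subseteq A}d_j\le\sum_{s\in A}q_s\qquad\text{for all }A\subseteq I .
\end{equation}
Then each demand $d_j$ can be met from the suppliers in $W_j$ without exceeding any supply.
Every instance of this statement arises from a market.

\begin{proposition}
\label{prop:gale}
If~\eqref{eq:hall} holds, there are a market with non-null vendors $I$ and buyers $a_s$ $(s\in I)$ and $b_j$ $(j\in J)$, and a SWM allocation, in which $a_s$ buys the bundle of $s$ with surplus $q_s$, and $b_j$ has non-null vendors $W_j$ and surplus $-d_j$.
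\end{proposition}

The proof is in Section~\ref{app:gale}.
In this market, rational and stabilizing transfers $t_{a_s\to b_j}$ are shipments that meet the demands within the supplies.
Any proof of Theorem~\ref{thm:existence} therefore also establishes the supply--demand theorem.
In Section~\ref{sec:existence}, that part of the work is done by the single exchange leading to~\eqref{eq:balance}.

\section{Proof of Proposition~\ref{prop:gale}}
\label{app:gale}
Take $c=|I|+1$ types, and let each vendor in $I$ sell each type at base price $L=\sum_s q_s+\sum_j d_j$.
Under $\mu$, buyer $a_s$ takes the bundle of $s$.
Buyer $b_j$ takes one item from each vendor in $W_j$ and the remaining items, of which there is at least one, from the null vendor.
Vendor $s$ has a single threshold, equal to her demand vector under $\mu$, with discounted price $cL-q_s\ge L$.
Let $a_s$ value $\mu(a_s)$ at $cL$, let $b_j$ value $\mu(b_j)$ at $|W_j|L-d_j$, and let all other valuations be zero.
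Every best alternative has utility zero, so the surpluses are as claimed.
Moreover, $SW(\mu)=\sum_s q_s-\sum_j d_j\ge0$ by~\eqref{eq:hall}.

Let $\nu$ be any allocation.
Under $\nu$, each $a_s$ has utility at most $q_s$ and each $b_j$ has utility at most zero.
If some buyer neither keeps her choice under $\mu$ nor buys nothing, her utility is at most $-L$, and $SW(\nu)\le0\le SW(\mu)$.
Otherwise, let $A=I\setminus\Tau(\nu)$.
For $s\in A$, buyer $a_s$ has utility zero.
A vendor in $I\setminus A$ must retain all her customers, so every $b_j$ with $W_j\not\subseteq A$ keeps her choice.
Hence
$$
SW(\nu)\le\sum_{s\in I\setminus A}q_s-\sum_{j:W_j\not\subseteq A}d_j\le SW(\mu),
$$
where the second inequality is~\eqref{eq:hall}. Thus $\mu$ is SWM.
\hfill$\blacksquare$

\end{document}
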